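# Minimax and Low-Degree Limits of Factor-Adjusted Multiple Testing for Individual Mediation Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong individual mediation effects must be to be discovered with false discovery rate (FDR) control when the mediator errors follow an approximate factor model. The idiosyncratic covariance is unknown, with eigenvalues at least 1 and absolute row sums at most a constant $\kappa>2$. There are $n$ observations of $p\ge n$ sub-Gaussian candidates. At most $s$ candidates affect the outcome, and $k$ are true mediators. Suppose that the coefficients are bounded in norm, the outcome noise is Gaussian, $\log p=o(n)$, and $s\le\min(n/\log p,\,p^\nu)$ for a fixed $\nu<1/2$. Then the minimax discovery threshold has exact order
$$\sqrt{\frac{\log p}{n}}\;\max\Big\{1,\ \frac{s^2\log p}{nk}\Big\}^{\theta(\kappa)}$$
for an explicit exponent $\theta(\kappa)\in(0,1/2)$. A procedure that knows $s$ and the model constants attains it in time $p^{O(k)}$. In time $p^{O(R)}$, the procedure attains an explicit threshold that can be polynomially larger. We prove a matching lower bound for polynomials of degree $R\log p$.

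*Keywords:* Approximate factor model; Debiased inference; False discovery rate; Statistical–computational trade-off

## 1 Introduction

Mediation studies in genomics and finance ask which of many measured variables carry the effect of an exposure to an outcome. The candidates are strongly correlated, and the reported list should contain few false discoveries. Shi, Chen and Wang (2026), hereafter SCW, attribute the correlation to pervasive factors in the mediator errors. They remove estimated factors, debias a Lasso fit and apply a joint significance test. Their normal approximation requires a sparse idiosyncratic precision matrix and $s=o\{\sqrt n/(\log p\log n)\}$. We ask what any procedure can achieve under their dependence condition, for $s$ as large as $n/\log p$.

The relevant regression theory follows two lines. Write $\lambda=\sqrt{\log p/n}$. The first line bounds only the eigenvalues of the covariance. Debiasing then leaves a remainder of order $s\lambda^2$ (Javanmard and Montanari, 2014), which is unavoidable for $s\le p^\nu$ (Cai and Guo, 2017). Xie and Huang (2026) treat general prespecified linear functionals and obtain computational barriers connected to sparse canonical correlation analysis. The second line bounds the absolute row sums of the *inverse* covariance. For Gaussian designs, this gives sharper debiasing and sup-norm error of order $\lambda$ (Javanmard and Montanari, 2018; Bellec and Zhang, 2022).

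Neither line settles our question. The usual condition for approximate factor models, Assumption 3 of SCW, bounds the row sums of the covariance itself. Such a bound does not pass to the inverse (Tessera, 2009). It also excludes the least favourable covariances of Cai and Guo once $s\lambda\to\infty$.

We show that the constants in this condition determine a polynomial exponent. Let $\kappa$ be the ratio of the row-sum bound to the eigenvalue lower bound, and put
$$M(\vartheta)=\sup_{b\ge1}\frac{b^{1-\vartheta}-b^{\vartheta}}{1+b},\qquad 0\le\vartheta\le\tfrac12 .$$
This function decreases continuously and strictly from 1 to 0. For $\kappa>2$, define $\theta=\theta(\kappa)\in(0,1/2)$ by
$$(\kappa-1)M(\theta)^2=1. \tag{1}$$
For instance, $\theta(9)=1/4$. Our thresholds are
$$\rho^*(k)=\lambda\max\Big\{1,\frac{s^2\lambda^2}{k}\Big\}^{\theta},\qquad
\rho_R(k)=\lambda\max\Big\{1,\min\Big(\frac sk,\frac{s^2\lambda^2}{\min(k,R)}\Big)\Big\}^{\theta}. \tag{2}$$
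Since $s\lambda^2\le1$, they coincide when $R\ge k$.

The article makes three contributions. All use the assumptions of Section 3.1, and the lower bounds also need $s\le p^\nu$ with $\nu<1/2$.

First, no procedure with uniform FDR control has nontrivial worst-case power against $k$ mediators of strength $c\rho^*(k)$. This holds even for Gaussian data whose idiosyncratic precision matrix has $s$-sparse rows.

Second, a procedure running in time $p^{O(R)}$ controls the FDR and finds most of any $k$ mediators of strength $C\rho_R(k)$. It needs no precision sparsity. With $R=k$, it matches the lower bound with no logarithmic loss.

Third, polynomials of degree $R\log p$ cannot detect $k$ mediators of strength $c\rho_R(k)$. Thus the whole trade-off is matched within the low-degree framework.

For illustration, take $\kappa=9$, $p=n^2$ and $s=n^{3/4}$, and ignore logarithms. The usual debiasing remainder is $n^{-1/4}$. A single mediator is discoverable at strength $n^{-3/8}$. A set of $n^{1/2}$ mediators is discoverable at $n^{-1/2}$, whereas our polynomial-time procedure and the low-degree bound meet at $n^{-7/16}$.

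Several ingredients are borrowed. Our lower bound attaches a chain of growing blocks to the hidden sparse perturbation of Cai and Guo (2017). Growth is also the mechanism in Tessera's example. The constant $M$ occurs in work on the numerical index of $L_p$ (Martín, Merí and Popov, 2009), and reduction to two-point inequalities is familiar from Markov semigroups (Liskevich and Perelmuter, 1995). The low-degree method is surveyed by Kunisky, Wein and Bandeira (2019). Ding et al. (2024) match it with subset search in sparse PCA.

We write $|x|_{(i)}$ for the $i$th largest absolute entry of a vector. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_r$ is the $\ell_r$ operator norm. The set $\mathcal Z_k$ contains the vectors in $\{-1,0,1\}^p$ with exactly $k$ nonzero entries. Positive constants $c,C$ depend only on the fixed quantities $\kappa,K,C_0,q,\nu$.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

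## 2 Methodology

### 2.1 Problem Setup

We observe $n$ i.i.d. triples of an exposure $d_i$, candidates $m_i\in\mathbb R^p$ and an outcome $y_i$, where
$$y_i=d_i\alpha_0+m_i^\top\alpha+\xi_i,\qquad m_i=d_i\gamma+Bf_i+u_i .$$
The factors $f_i\in\mathbb R^K$ are latent, and $\Sigma=\operatorname{Cov}(u_i)$ is unknown. The $j$th mediation effect is $\tau_j=\gamma_j\alpha_j$, and $j$ is a true mediator if $\tau_j\ne0$. We test the $p$ hypotheses $\tau_j=0$ at a fixed FDR level $q\in(0,1/2)$.

The procedure takes a search depth $R\in\{1,\dots,s\}$ and uses three disjoint subsamples of size $\lfloor n/3\rfloor$. The tuning constants $A_1,A_2,A_3$ are chosen sufficiently large, in that order. Define $r\ge2$ by $1/r=\min(3\theta/2,1/2)$, so that
$$\theta<1/r<2\theta. \tag{3}$$

### 2.2 Factor Adjustment and a Pilot Estimator

On the first subsample, regress $m_i$ on $d_i$. This gives $\hat\gamma$ and the residual second-moment matrix $\hat S$. Choose $W\in\mathbb R^{p\times K}$ so that $WW^\top$ is a best rank-$K$ approximation of $\hat S$. We use $W^\top m_i/p$ as factor proxies, as in the diversified projections of Fan and Liao (2022).

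In any later batch of size $n'$, let $X$ and $Y$ be the least-squares residuals of the candidates and the outcome on $(d_i,W^\top m_i/p)$. Put $\hat\Sigma=X^\top X/n'$.

Let $\eta,\chi\in(0,1)$ be the step size and contraction factor in Lemma 2, and let $T=\lceil\log\lambda/\log\chi\rceil$. From the second subsample, take disjoint batches of sizes $n_t=\lfloor n/\{6(T-t+1)^2\}\rfloor$ for $1\le t\le T$. Starting from $a_0=0$, run iterative soft thresholding (Daubechies, Defrise and De Mol, 2004):
$$a_t=\operatorname{soft}\Big(a_{t-1}+\frac{\eta}{n_t}X_t^\top(Y_t-X_ta_{t-1});\ A_1\lambda_t\Big),\qquad \lambda_t=\sqrt{\frac{\log p}{n_t}} .$$
The pilot $\tilde\alpha$ keeps the $s$ entries of $a_T$ that are largest in absolute value.

### 2.3 Test Statistics

Now let $X,Y,\hat\Sigma,n'$ refer to the third subsample. Put $\hat g=X^\top(Y-X\tilde\alpha)/n'$ and $t_\ell=\lambda(s/\ell)^{1/r}$.

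We describe the possible pilot errors at every scale. Let $\mathcal H$ contain those $\delta\in\mathbb R^p$ that have, for each $\ell=1,\dots,s$, a decomposition $\delta=\delta'+\delta''$ with
$$\|\delta'\|_1\le \ell t_\ell,\quad \|\delta'\|_2\le\sqrt\ell\,t_\ell,\quad \|\delta''\|_\infty\le t_\ell,\quad \|\hat\Sigma\delta''\|_\infty\le t_\ell, \tag{4}$$
where $\delta''=0$ is required for $\ell=s$. This set is compact, convex and symmetric.

For each $z\in\mathcal Z_k$ with $k\le R$, choose a debiasing direction that minimizes worst-case bias, following the principle of Donoho (1994):
$$\hat w(z)\in\arg\min_w\Big\{\sup_{\delta\in\mathcal H}|\delta^\top(\hat\Sigma w-z)|:\ w^\top\hat\Sigma w\le A_2k\Big\}. \tag{5}$$
Next, minimize $\Lambda\ge0$ over $(\delta,\Lambda)$ subject to
$$\delta\in\Lambda\mathcal H,\qquad \|\hat g-\hat\Sigma\delta\|_\infty\le\Lambda\lambda,\qquad |\hat w(z)^\top(\hat g-\hat\Sigma\delta)|\le\Lambda k\lambda\quad(z\in\mathcal Z_k,\ k\le R). \tag{6}$$
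The middle constraint is that of the Dantzig selector (Candès and Tao, 2007). Call the minimizing vector $\hat h$, and set $\hat\alpha=\tilde\alpha+\hat h$ and $\hat\tau_j=\hat\gamma_j\hat\alpha_j$.

Problems (5) and (6) are second-order cone programs of total size $p^{O(R)}$. Additive accuracy $1/p$ in their objectives suffices for the proofs.

### 2.4 Multiple Testing and FDR Control

Read (2) as defined for all real $k>0$. Let $\hat k$ be the largest integer $k\le p$ with $|\hat\tau|_{(k)}>A_3\rho_R(qk/2)$. Reject the hypotheses in
$$\mathcal R=\{j:\ |\hat\tau_j|>A_3\rho_R(q\hat k/2)\}.$$
If there is no such integer, reject nothing.

## 3 Theoretical Results

### 3.1 Regularity Conditions and Error Amplification

Fix $K\ge1$, $\kappa>2$ and $C_0\ge4K+2\kappa$. Throughout, $n\to\infty$ with
$$p\ge n,\qquad \log p=o(n),\qquad 1\le s\le n/\log p .$$
Statements hold for all sufficiently large $n$. Let $\mathcal P$ be the class of laws satisfying the following assumptions.

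**Assumption 1 (Tails).** The variables $d_i$, $(f_i,u_i)$ and $\xi_i$ are independent, and $\xi_i\sim N(0,\sigma^2)$ with $\sigma\le1$. The vectors $f_i,u_i$ are centred and uncorrelated, with $\operatorname{Cov}(f_i)=I_K$. Also $Ed_i^2=1$, and $d_i,f_i,u_i$ have sub-Gaussian norms at most $C_0$.

**Assumption 2 (Pervasiveness).** $\|B\|_{\max}\le C_0$ and $B^\top B/p\succeq I_K/C_0$.

**Assumption 3 (Weak dependence).** $\Sigma\succeq I$ and $\max_i\sum_j|\Sigma_{ij}|\le\kappa$.

**Assumption 4 (Coefficients).** $\|\alpha\|_0\le s$, $\|\alpha\|_2\le C_0$ and $\|\gamma\|_\infty\le C_0$.

**Remark 1.** Assumptions 1–3 follow SCW, with their constants $c_1,c_2$ rescaled to $1,\kappa$. We drop their precision sparsity condition and add the norm bounds in Assumption 4.

The first two propositions identify $\theta$ as the exact exponent by which inverting $\Sigma$ can amplify errors.

**Proposition 1.** Under Assumption 3, for every $z\in\mathcal Z_k$ and every $i$,
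$$|\Sigma^{-1}z|_{(i)}\le(16k/i)^{1-\theta}.$$

**Proposition 2.** There is a constant $C_1$ with the following property. For every real $N\ge1$, there are a dimension $D\in[N,C_1N]$, equal to 1 if $N=1$, a symmetric $\Gamma\in\mathbb R^{D\times D}$, and a unit vector $v$ with $\|v\|_\infty\le N^{-1/2}$, such that:

1. $\Gamma\succeq I+vv^\top/4$;
2. the absolute row sums of $\Gamma$ are at most $\kappa$, and at most $\kappa-1/4$ on the support of $v$;
3. $(\Gamma^{-1}v)_1\ge cN^{\theta-1/2}$.

**Proposition 3.** For every law in $\mathcal P$, with probability at least $1-p^{-2}$,
$$\|\tilde\alpha-\alpha\|_r\le C\lambda s^{1/r}.$$

### 3.2 Estimation Error and Validity of FDR Control

**Theorem 1.** For every law in $\mathcal P$, with probability at least $1-1/p$,
$$|\hat\tau-\tau|_{(k)}\le A_3\,\rho_R(k)\qquad\text{for all }k=1,\dots,p .$$

**Theorem 2.** The rule $\mathcal R$ has FDR at most $q$ throughout $\mathcal P$. If $k$ mediators have $|\tau_j|\ge C\rho_R(k)$, then $\mathcal R$ contains more than $(1-q)k$ of them with probability at least $1-1/p$.

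### 3.3 Lower Bounds

**Theorem 3.** Suppose also that $s\le p^\nu$ for a fixed $\nu\in(0,1/2)$, and let $1\le k,R\le s$. There are a law $P_0\in\mathcal P$ with no true mediator and a prior on Gaussian members of $\mathcal P$ with the following properties. Each member has exactly $k$ true mediators, all with $|\tau_j|\ge c\rho_R(k)$, and each row of its $\Sigma^{-1}$ has at most $s$ nonzero entries. Let $\bar P$ be the mixture law of the sample.

(a) If $R\ge k$, the total variation distance between $\bar P$ and the law of the sample under $P_0$ tends to zero. Consequently, for every procedure with FDR at most $q$ on $\mathcal P$, there is a member under which it makes any rejection with probability at most $q+o(1)$.

(b) For every $R$, uniformly over polynomials $\psi$ in the data of degree at most $R\log p$,
$$|E_{\bar P}\psi-E_{P_0}\psi|\le o(1)\sqrt{\operatorname{Var}_{P_0}\psi}.$$

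**Remark 2.** Theorems 2 and 3(a) identify $\rho^*(k)$ as the minimax threshold. Its excess over $\lambda$ is caused by candidates with $\alpha_j\ne0$ and $\gamma_j=0$. SCW leave this class out of their null mixture because its proportion vanishes. Its proportion vanishes in our construction too, yet it determines the attainable power.

**Remark 3.** For $k\le s^2\lambda^2$, the ratio $\rho_1(k)/\rho^*(k)$ equals $\min\{k,n/(s\log p)\}^\theta$. An FDR procedure with power bounded away from $q$ from above would distinguish $\bar P$ from $P_0$. Part (b) is therefore evidence that this ratio is the price of polynomial time. It is a theorem about polynomials and does not prove hardness for all algorithms.

The same arguments give the optimal form of the expansion in Theorem 1 of SCW. Put $\hat\alpha^d_j=\tilde\alpha_j+\hat w(e_j)^\top\hat g$ and
$$\beta_k=\lambda\min\big\{(s^2\lambda^2/k)^{1/2},\ (s^2\lambda^2/k)^{\theta}\big\}.$$

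**Corollary 1.** Uniformly over $\mathcal P$, we have $\hat\alpha^d-\alpha=Z+\Delta^d$, where $\|\Delta^d\|_\infty\le C\beta_1$ with probability at least $1-1/p$. Given the exposures and candidates, $Z$ is centred Gaussian with coordinate variances at most $C/n$. Hence $\hat\gamma_1\hat\alpha_1^d$ estimates $\tau_1$ with error $O_P(n^{-1/2}+\beta_1)$. If $2\le s\le p^\nu$ with $\nu<1/2$ fixed, no estimator of $\tau_1$ has error at most $c(n^{-1/2}+\beta_1)$ with probability at least $3/4$ throughout $\mathcal P$.

**Remark 4.** With this estimator, the factor $\log n$ in the sparsity condition of SCW is unnecessary. For $s\le p^\nu$, root-$n$ estimation fails once $s\gg\sqrt n/\log p$. The rate agrees with that of Cai and Guo for $s\lambda\le1$. Beyond that point, it is smaller by the factor $(s\lambda)^{1-2\theta}$.

**Remark 5.** If $\kappa<2$, then $I-\Sigma$ is a strict contraction in $\ell_2$ and $\ell_\infty$. The proof of Proposition 3 applies with $\eta=1$ and $r=\infty$, so the pilot already has sup-norm error $O(\lambda)$. We do not determine the exact order at $\kappa=2$.

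## 4 Conclusion

For $\kappa>2$ and $s\le\min(n/\log p,p^\nu)$, we have found the exact order of the weakest mediation effects discoverable with FDR control over $\mathcal P$. The row-sum constant enters as an exponent. Having more true mediators lowers the threshold, but low-degree polynomials can miss part of this gain. Our procedure is designed to establish rates, and its constants are not calibrated for practice. Sharp constants and the range $s\ge\sqrt p$ are not treated here.

# Supplementary Material

Section A proves the main results. It uses three lemmas, which are proved independently in Section B.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

Let $w=\Sigma^{-1}z$, let $r_0=1/(1-\theta)\in(1,2)$, and fix $t>0$. We apply Lemma 1 to $w$ with
$$\omega_i=\max(|w_i|,4t)^{r_0/2-1},\qquad g_i=M(\theta)\,|w_i|\,\omega_i\,\mathbf 1\{|w_i|>t\}.$$

To check its hypothesis, let $x=|w_i|\le y=|w_j|$. If $y\le4t$, then $\omega_i=\omega_j$. Otherwise put $\bar x=\max(x,4t)$, $u=x/\bar x$, $U=\bar x^{r_0/2}$ and $V=y^{r_0/2}\ge U$. By (B.1),
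$$\sqrt{xy}\,|\omega_i-\omega_j|\le M(\theta)\sqrt u\,(U+V).$$
If $x\le t$, then $\sqrt u\le1/2$, so the right side is at most $M(\theta)V=g_j$. If $x>t$, it is at most $M(\theta)(uU+V)=g_i+g_j$, because
$$uU+V-\sqrt u\,(U+V)=(1-\sqrt u)(V-\sqrt u\,U)\ge0 .$$

Lemma 1 and (1) now give
$$(4t)^{r_0-2}\sum_{|w_i|\le t}w_i^2\ \le\ \sum_iz_iw_i\omega_i^2\ \le\ \sum_{z_i\ne0}|w_i|^{r_0-1}\ \le\ k .$$
The last step uses Jensen's inequality and $\|w\|_2^2\le k$. Replacing $t$ by $2t$ shows that at most $8kt^{-r_0}$ of the $|w_i|$ lie in $(t,2t]$. Summing over dyadic intervals, at most $16kt^{-r_0}$ exceed $t$. This proves the claim. ∎

### A.2 Proof of Proposition 2

Let $b>1$ attain $M(\theta)$. Put $a=(\kappa-1)b/(1+b)^2$ and $\zeta=b^{1-2\theta}>1$. By (1),
$$\frac{(\zeta-1)^2}{\zeta}=\frac{(b^{1-\theta}-b^\theta)^2}{b}=\frac1a. \tag{A.1}$$

Set $N_0=1$ and $N_{i+1}=\lceil b^2N_i\rceil$, and stop at the first $L$ with $N_L\ge N$. Then $D=\sum_{i\le L}N_i\le C_1N$. Split the $D$ coordinates into consecutive levels of sizes $N_0,\dots,N_L$. Let $v_i$ be the indicator of level $i$, normalized to unit length. With $b_i=(N_{i+1}/N_i)^{1/2}\ge b$ and $a_i=ab/b_i$, define
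$$\Gamma=I+\sum_{i<L}a_i(v_i-v_{i+1})(v_i-v_{i+1})^\top+\tfrac14v_Lv_L^\top,\qquad v=v_L .$$
Property 1 and the bound on $\|v\|_\infty$ are immediate.

Consider a row in level $i$. The link to the next level adds at most $a_i(1+b_i)\le a(1+b)$ to its absolute sum. The link to the previous level adds at most $a_{i-1}(1+1/b_{i-1})\le a(1+1/b)$. These two bounds sum to $\kappa-1$. In the last level, the term $a(1+b)\ge1/2$ is replaced by $1/4$. This proves property 2.

For property 3, set $x_0=1$, $S_i=x_0+\dots+x_i$ and $x_{i+1}=x_i+S_i/a_i$. Direct substitution gives
$$\Gamma\sum_{i\le L}x_iv_i=(S_L+x_L/4)\,v_L,\qquad\text{so}\qquad(\Gamma^{-1}v)_1=\frac1{S_L+x_L/4}.$$
The products $\pi_i=\prod_{j<i}(b_j/b)$ are nondecreasing. They are bounded because $b_j^2/b^2\le1+b^{-2j-2}$.

We claim that $x_i\le\pi_i\zeta^i$. If this holds up to $i$, then $S_i\le\pi_i\zeta^{i+1}/(\zeta-1)$. By (A.1), $S_i/a_i\le\pi_{i+1}\zeta^i(\zeta-1)$, which gives the claim for $i+1$. Since $b^{2L}\le N_L$, we conclude that $S_L+x_L/4\le C\zeta^L\le CN^{1/2-\theta}$. ∎

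### A.3 Proof of Proposition 3

We have $\lambda_t\le4(T-t+1)\lambda$ and $T\lambda\to0$, so Lemma 3 applies to every batch. Let $h_t=a_t-\alpha$. The vector thresholded at step $t$ is $\alpha+(I-\eta\Sigma)h_{t-1}+\varepsilon_t$, where
$$\varepsilon_t=\eta X_t^\top\xi/n_t-\eta(\hat\Sigma_t-\Sigma)h_{t-1}.$$
The vector $h_{t-1}$ depends only on earlier batches. If $\|h_{t-1}\|_2\le C_0/(1-\chi)$, Lemma 3 with $k=1$ gives $\|\varepsilon_t\|_\infty\le A_1\lambda_t$, except with probability $2p^{-3}$.

On this event, $\operatorname{soft}(\alpha_j+\varepsilon_{tj};A_1\lambda_t)$ lies between 0 and $\alpha_j$, within $2A_1\lambda_t$ of $\alpha_j$. Soft thresholding is 1-Lipschitz, so
$$|h_{tj}|\le|\{(I-\eta\Sigma)h_{t-1}\}_j|+\min(|\alpha_j|,2A_1\lambda_t).$$
Lemma 2 gives $\|h_t\|_2\le\chi\|h_{t-1}\|_2+C_0$, which maintains the assumed bound. It also gives $\|h_t\|_r\le\chi\|h_{t-1}\|_r+2A_1\lambda_ts^{1/r}$. Therefore
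$$\|h_T\|_r\le C_0\chi^T+C\lambda s^{1/r}\sum_{j\ge0}(j+1)\chi^j\le C\lambda s^{1/r}.$$
Finally, $\tilde\alpha$ is a best $s$-sparse approximation of $a_T$ in $\ell_r$, so $\|\tilde\alpha-\alpha\|_r\le2\|h_T\|_r$. ∎

### A.4 Proof of Theorem 1

Condition on the first two subsamples, on the events of Proposition 3 and Lemma 3(a). Put $h=\alpha-\tilde\alpha$, so that $\hat g=\hat\Sigma h+X^\top\xi/n'$.

For $k\le s$ and $z\in\mathcal Z_k$, split $w=\Sigma^{-1}z$ into blocks by absolute size. Block $w^{(0)}$ holds the $k$ largest entries. For $i\ge1$, block $w^{(i)}$ holds those with ranks in $(4^{i-1}k,4^ik]$. Proposition 1 and $\|w\|_2\le\sqrt k$ give
$$\|w^{(i)}\|_1\le Ck\,4^{i\theta},\qquad \|w^{(i)}\|_2\le C\sqrt k\,4^{i\theta}2^{-i}. \tag{A.2}$$

We work on the event $\mathcal E$ of Lemma 3 and on the following events:

- (B.2) holds with index $k$ for every such $w$ and each of its blocks.
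- (B.2) holds with index 1 for each vector obtained from $h$ by deleting its $\ell$ largest entries, $\ell<s$.
- $|\hat w(z)^\top X^\top\xi/n'|\le Ck\lambda$ for all $z\in\mathcal Z_k$ and $k\le R$.

The last variable is conditionally Gaussian with variance at most $A_2k/n'$. Since $|\mathcal Z_k|\le(2p)^k$, union bounds give total failure probability $O(p^{-2})$.

*Step 1: the pilot error is feasible.* The vector $h$ is $2s$-sparse. Hölder's inequality gives $\|h\|_1\le Cs\lambda$ and $\|h\|_2\le C\sqrt s\lambda\le C$. For $\ell<s$, let $h'$ hold its $\ell$ largest entries and let $h''=h-h'$. Then
$$\|h'\|_2\le\ell^{1/2-1/r}\|h\|_r\le C\sqrt\ell\,t_\ell,\qquad \|h'\|_1\le C\ell t_\ell,\qquad \|h''\|_\infty\le Ct_\ell .$$
Also $\|\hat\Sigma h''\|_\infty\le\kappa\|h''\|_\infty+C\lambda\|h\|_2\le Ct_\ell$. Thus $h\in C\mathcal H$, and $h$ is feasible in (6) with $\Lambda=C$. The error $\Delta=\hat h-h=\hat\alpha-\alpha$ therefore satisfies
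$$\Delta\in C\mathcal H,\qquad\|\hat\Sigma\Delta\|_\infty\le C\lambda,\qquad|\hat w(z)^\top\hat\Sigma\Delta|\le Ck\lambda\quad(z\in\mathcal Z_k,\ k\le R). \tag{A.3}$$

*Step 2: the bias at each scale.* Put
$$x_i=\frac{s\lambda}{2^i\sqrt k},\qquad E_i=\sup_{\delta\in\mathcal H}|\delta^\top(\hat\Sigma-\Sigma)w^{(i)}| .$$
Use (4) with any $\ell\in[k,s]$. Apply (B.2) to $\delta'$, and note that $\|(\hat\Sigma-\Sigma)\delta''\|_\infty\le(1+\kappa)t_\ell$. With (A.2), this gives
$$E_i\le Ck\,4^{i\theta}\,t_\ell\,\big(x_i\ell/s+\mathbf 1\{\ell<s\}\big).$$
If $x_i\le1$, take $\ell=s$. Otherwise take $\ell=\lceil s/x_i\rceil$, which is allowed because $s/x_i\ge\sqrt k/\lambda\ge k$. In both cases, $E_i\le Ck\lambda4^{i\theta}\min(x_i,x_i^{1/r})$. Since $4^{i\theta}=(x_0/x_i)^{2\theta}$,
$$\sum_iE_i\le Ck\lambda\,x_0^{2\theta}\sum_i\min\big(x_i^{1-2\theta},x_i^{1/r-2\theta}\big)\le Ck\beta_k . \tag{A.4}$$
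Indeed, by (3) and $\theta<1/2$, the terms decay geometrically on both sides of $x_i=1$. Their sum is at most $C\min(1,x_0^{1-2\theta})$.

*Step 3: two bounds on the ordered errors.* Choose $z\in\mathcal Z_k$ to carry the signs of the $k$ largest entries of $\Delta$. Then $k|\Delta|_{(k)}\le z^\top\Delta$.

Suppose $k\le R$. The vector $w$ is feasible in (5), and its objective is at most $Ck\beta_k$ by (A.4). Hence (A.3) gives
$$z^\top\Delta=\{z-\hat\Sigma\hat w(z)\}^\top\Delta+\hat w(z)^\top\hat\Sigma\Delta\le Ck(\beta_k+\lambda)\le Ck\rho^*(k).$$

Now take any $k\le s$. Let $i_0\ge0$ be the least integer with $4^{i_0}k\ge s$, and let $w'=\sum_{i\le i_0}w^{(i)}$. Then
$$z^\top\Delta=w'^\top\hat\Sigma\Delta-w'^\top(\hat\Sigma-\Sigma)\Delta+(w-w')^\top\Sigma\Delta .$$
By (A.2)–(A.4), the three terms are at most $Ck\lambda4^{i_0\theta}$, $Ck\beta_k$ and $C\sqrt{ks}\,\lambda4^{i_0\theta}2^{-i_0}$. Each is at most $Ck\lambda(s/k)^\theta$, using $s\lambda^2\le1$ for the second.

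Since $|\Delta|_{(k)}$ is nonincreasing, these two bounds give $|\Delta|_{(k)}\le C\rho_R(k)$ for all $k\le p$. Finally, Lemma 3(a) and Assumption 4 give $|\hat\tau_j-\tau_j|\le C|\Delta_j|+C\lambda$. ∎

### A.5 Proof of Theorem 2

The function $\rho_R$ is nonincreasing, and $\rho_R(ak)\le a^{-\theta}\rho_R(k)$ for $0<a\le1$. On the event of Theorem 1, for every real $t>0$, fewer than $t$ coordinates have error greater than $A_3\rho_R(t)$.

If $\mathcal R$ is nonempty, it has at least $\hat k$ members, and fewer than $q\hat k/2$ of them are null. Thus the FDR is at most $q/2+1/p\le q$.

Among the $k$ given mediators, some number $k'>(1-q)k\ge k/2$ have error at most $A_3\rho_R(qk)$. For $C$ large enough, these satisfy $|\hat\tau_j|>A_3\rho_R(qk/4)\ge A_3\rho_R(qk'/2)$. Hence $\hat k\ge k'$, and all $k'$ are rejected. ∎

### A.6 Proof of Theorem 3

Put
$$\epsilon=\min\Big\{\frac1{2C_1},\frac{1-2\nu}8\Big\},\qquad N=\epsilon\min\Big\{\frac sk,\frac{s^2\lambda^2}{\min(k,R)}\Big\},\qquad \mu=\frac{\sqrt N}{s\lambda}.$$
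Assume first that $N\ge1$, and take $\Gamma,v,D$ from Proposition 2. Steps 1–4 use only the following relations among these parameters:
$$kD\le s/2,\qquad \mu\le\sqrt N/(s\lambda),\qquad \mu^2\le\epsilon/\min(k,R). \tag{A.5}$$

*Step 1: construction.* Let a set $A$ of coordinates carry $G=\lfloor p/(4D)\rfloor\ge pk/(4s)$ disjoint copies of $\Gamma$. Write $\Sigma_A$ for this block-diagonal matrix. Call the first coordinate of each copy its root, and let $\gamma$ be the indicator of all the roots.

Let $Q$ be a further set of $\lfloor p/4\rfloor$ coordinates. Let the columns of $B$ be indicators of disjoint sets of size $\lfloor p/(2K)\rfloor$ outside $A\cup Q$. Take $d$ and $f$ to be independent standard Gaussians, independent of $(u,y)$.

Under $P_0$, the vector $u$ is centred Gaussian with covariance $\Sigma_A\oplus\frac54I$, and $y\sim N(0,1)$ is independent of it. Thus $\alpha=0$.

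For the prior, independently choose a uniform set $J$ of $k$ copies and a uniform set $S\subset Q$ of size $\lfloor s/2\rfloor$. Let $v_J$ equal $v$ on each chosen copy and zero elsewhere, and let $\delta=\epsilon\lambda\mathbf 1_S$. Keep $(u,y)$ Gaussian and change only
$$\operatorname{Cov}(u_A,u_Q)=\mu\,v_J\delta^\top,\qquad \operatorname{Cov}(y,u_Q)=\delta^\top .$$

*Step 2: the covariance is admissible.* By (A.5), $\|\delta\|_2\le\epsilon$ and $\mu\sqrt k\|\delta\|_2\le\epsilon\le1/8$. Also $\Sigma_A-I\succeq v_Jv_J^\top/(4k)$, and the $Q$ block of $\Sigma-I$ is $I/4$. Cauchy–Schwarz therefore gives $\Sigma\succeq I$.

A row in the support of $v_J$ gains at most $\mu\|v\|_\infty\|\delta\|_1\le\epsilon$ in absolute sum. A row in $S$ gains at most $\epsilon\lambda\mu k\sqrt D\le\epsilon$. Both kinds of row had slack at least $1/4$, so Assumption 3 holds. After a permutation, $\Sigma$ is block diagonal with blocks of size at most $s$, and so is its inverse.

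*Step 3: the mediation effects.* Solving $\Sigma\alpha=\operatorname{Cov}(u,y)$ gives
$$\alpha_Q=t\delta,\qquad \alpha_A=-t\mu\|\delta\|_2^2\,\Sigma_A^{-1}v_J,\qquad \frac1t=\frac54-\mu^2\|\delta\|_2^2\,v_J^\top\Sigma_A^{-1}v_J\in\Big[1,\frac54\Big],$$
and all other entries vanish. Thus $\|\alpha\|_0\le s$, $\|\alpha\|_2\le1$ and $B^\top\alpha=0$.

The Schur complement $1-t\|\delta\|_2^2$ lies in $[1/2,1]$. So the joint law is well defined, and $\xi=y-u^\top\alpha$ has this variance and is independent of $u$. With $\alpha_0=-\gamma^\top\alpha$, the law belongs to $\mathcal P$.

The true mediators are exactly the $k$ roots of the copies in $J$. By Proposition 2, each has
$$|\tau_j|\ge c\,\mu s\lambda^2N^{\theta-1/2}. \tag{A.6}$$
For our choice of $\mu$, this equals $c\lambda N^\theta$, which has order $\rho_R(k)$.

*Step 4: the likelihood ratio.* The observed data are a fixed linear function of $(d,f,u,y)$, so it suffices to work with these variables. Under $P_0$, the vectors $(\Sigma_A^{-1/2}u_A,y)$ and $\sqrt{4/5}\,u_Q$ are independent standard Gaussians. Under an alternative, they have the same marginals and cross-covariance $\varphi_J\delta^\top$, where
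$$\varphi_J=\sqrt{4/5}\,(\mu\Sigma_A^{-1/2}v_J,\ 1).$$
Let $U,V$ be their projections on the unit vectors along $\varphi_J$ and $\delta$. By Mehler's formula, the likelihood ratio of one observation is
$$\sum_{j\ge0}(\|\varphi_J\|_2\|\delta\|_2)^jH_j(U)H_j(V),$$
where the $H_j$ are the orthonormal Hermite polynomials. The $j$th term has Hermite degree $2j$. For two choices $(J,S)$ and $(J',S')$, the $j$th terms have inner product $x^j$, where
$$0\le x=(\varphi_J^\top\varphi_{J'})(\delta^\top\delta')\le\epsilon^2\lambda^2\,|S\cap S'|\,(1+\mu^2|J\cap J'|).$$
Let $L_j$ be the degree-$2j$ component of the mixture likelihood ratio for $n$ observations. Multiplying the expansions and averaging over two independent draws from the prior gives
$$E_{P_0}L_j^2=\binom{n+j-1}{j}E\,x^j .$$

For two independent uniform $\ell$-subsets of an $m$-set and any $a\ge1$,
$$E\,a^{\text{overlap}}\le\sum_i\binom\ell i(a-1)^i(\ell/m)^i\le\exp(a\ell^2/m). \tag{A.7}$$
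If $R\ge k$, then $(1+\mu^2|J\cap J'|)^j\le2^j$ for all $j$. If $R<k$ and $1\le j\le R\log p$, then (A.5) and (A.7) give
$$E(1+\mu^2|J\cap J'|)^j\le E\,p^{\epsilon|J\cap J'|}\le\exp(4p^{\epsilon+2\nu-1})\le2^j .$$
Sum over all $j\ge1$ in the first case, and over $1\le j\le R\log p$ in the second. The two overlaps are independent, and $(1-a)^{-1}\le e^{2a}$ on $[0,1/2]$. Hence
$$\sum_jE_{P_0}L_j^2\le E\big(1-2\epsilon^2\lambda^2|S\cap S'|\big)^{-n}-1\le E\,p^{4\epsilon^2|S\cap S'|}-1\le\exp(5p^{4\epsilon^2+2\nu-1})-1\to0 .$$

Cauchy–Schwarz now proves (b). When $R\ge k$, the sum is the chi-squared divergence, so the total variation distance tends to zero. Under $P_0$, the FDR equals the probability of making any rejection. That probability is therefore at most $q+o(1)$ under $\bar P$, and hence under some member of the prior. This proves (a).

*Step 5: the case $N<1$.* Here $\rho_R(k)\le C\lambda$. Use the same construction with $A$ empty, $\mu=0$, $|S|=k$ and $\gamma=\mathbf 1_Q$. The true mediators are the members of $S$, each with effect $4\epsilon\lambda/5$. Step 4 applies with $x\le\epsilon^2\lambda^2|S\cap S'|$. ∎

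### A.7 Proof of Corollary 1

We have
$$\hat\alpha_j^d-\alpha_j=\hat w(e_j)^\top X^\top\xi/n'+\{\hat\Sigma\hat w(e_j)-e_j\}^\top h .$$
The direction $\hat w(e_j)$ does not depend on the outcomes. So the first term is conditionally Gaussian with variance at most $A_2/n'$. The second is at most $C\beta_1$ in absolute value, by (A.4) and $h\in C\mathcal H$. Together with $\hat\gamma_1-\gamma_1=O_P(n^{-1/2})$, this gives the upper bounds.

For the lower bound, use Section A.6 with $k=R=1$, $N=\max(1,\epsilon s^2\lambda^2)$ and $\mu=\sqrt\epsilon$. Fix $J$ to be the copy whose root is coordinate 1. Then (A.5) holds, and the case $R\ge k$ of Step 4 does not use randomness of $J$. By (A.6), $|\tau_1|\ge c\beta_1$, while the total variation distance tends to zero.

For the term $n^{-1/2}$, take Gaussian data with $\Sigma=I$, $\sigma=1$, $\gamma=e_1$, $\alpha_0=-\alpha_1$ and the same $B$. Compare $\alpha=0$ with $\alpha=e_1/(2\sqrt n)$. The Kullback–Leibler divergence is $1/8$, so the total variation distance is at most $1/4$.

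In either comparison, an estimator accurate to a third of the separation with probability $3/4$ would force total variation distance at least $1/2$. ∎

## B Technical Lemmas

### B.1 Inequalities for the Idiosyncratic Covariance

For $x,y>0$ and $a>1$, put $U=x^{a/2}$ and $V=y^{a/2}$. The definition of $M$ gives
$$\sqrt{xy}\,\big|x^{a/2-1}-y^{a/2-1}\big|=\big|U^{1-1/a}V^{1/a}-U^{1/a}V^{1-1/a}\big|\le M\big(\min\{\tfrac1a,1-\tfrac1a\}\big)(U+V). \tag{B.1}$$

**Lemma 1.** Let Assumption 3 hold and let $x\in\mathbb R^p$. Suppose that $\omega_i,g_i\ge0$ satisfy $\sqrt{|x_ix_j|}\,|\omega_i-\omega_j|\le g_i+g_j$ for all $i,j$. Then
$$\sum_i(\Sigma x)_i\,x_i\omega_i^2\ge\sum_ix_i^2\omega_i^2-(\kappa-1)\sum_ig_i^2 .$$

*Proof.* The matrix $E=\Sigma-I$ is positive semidefinite. Its absolute row sums are at most $\kappa-1$, because $\Sigma_{ii}\ge1$. Choose $\varsigma_i\in\{-1,1\}$ with $x_i=\varsigma_i|x_i|$, and put
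$$\Phi_{ij}=\tfrac12|x_ix_j|(\omega_i-\omega_j)^2-g_ig_j .$$
The hypothesis gives $|\Phi_{ij}|\le(g_i^2+g_j^2)/2$. By symmetry of $E$,
$$\sum_{i,j}E_{ij}x_ix_j\omega_i^2=\sum_{i,j}E_{ij}(x_i\omega_i)(x_j\omega_j)+\sum_{i,j}E_{ij}(\varsigma_ig_i)(\varsigma_jg_j)+\sum_{i,j}E_{ij}\varsigma_i\varsigma_j\Phi_{ij}.$$
The first two sums are nonnegative. The third is at least $-(\kappa-1)\sum_ig_i^2$. ∎

**Lemma 2.** Put $c_r=1-(\kappa-1)M(1/r)^2$, $\eta=c_r/\{(r-1)\kappa^2\}$ and $\chi=(1-\eta c_r)^{1/2}$. Then $\chi<1$, and under Assumption 3 both $\|I-\eta\Sigma\|_r$ and $\|I-\eta\Sigma\|_2$ are at most $\chi$.

*Proof.* By (3), $c_r>0$. Lemma 1 and (B.1), with $\omega_i=|x_i|^{r/2-1}$ and $g_i=M(1/r)|x_i|^{r/2}$, give
$$\sum_i(\Sigma x)_i\,x_i|x_i|^{r-2}\ge c_r\|x\|_r^r .$$
For $r\ge2$ and $\|x\|_r=1$, the smoothness inequality for $\ell_r$ (Dümbgen et al., 2010) states that
$$\|x+y\|_r^2\le1+2\sum_iy_ix_i|x_i|^{r-2}+(r-1)\|y\|_r^2 .$$
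Take $y=-\eta\Sigma x$. Since $\|\Sigma\|_r\le\kappa$ by interpolation, the right side is at most $1-2\eta c_r+(r-1)\eta^2\kappa^2=\chi^2$. Finally, $\eta\le1/\kappa$ gives $\|I-\eta\Sigma\|_2\le1-\eta\le\chi$. ∎

### B.2 Concentration after Factor Adjustment

**Lemma 3.** Consider any law in $\mathcal P$, and let $H=W^\top B/p$.

(a) With probability at least $1-p^{-3}$, we have $\|\hat\gamma-\gamma\|_\infty\le C\lambda$, $\|W\|_{\max}\le C$ and $H^\top H\succeq cI$.

(b) Fix such a $W$. Take a fresh batch of size $n'$ with $\lambda'=\sqrt{\log p/n'}\to0$. There is an event $\mathcal E$ of probability at least $1-p^{-3}$ on which $\|X^\top\xi/n'\|_\infty\le C\lambda'$. For each fixed $a\in\mathbb R^p$ and integer $1\le k\le4n'/\log p$, the following bounds hold on $\mathcal E$, outside a set of probability at most $p^{-5k}$:
$$a^\top\hat\Sigma a\le C\|a\|_2^2,\qquad |\delta^\top(\hat\Sigma-\Sigma)a|\le C\lambda'\|a\|_2\big(\|\delta\|_1+\sqrt k\|\delta\|_2\big)\quad\text{for all }\delta . \tag{B.2}$$

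*Proof.* We use Bernstein's inequality in the following form. An average of $n'$ i.i.d. products of two variables with bounded sub-Gaussian norms is within $C(\sqrt{t/n'}+t/n')$ of its mean, with probability at least $1-2e^{-t}$.

(a) Applying this to the second moments of $(d_i,Bf_i+u_i)$ gives the bound on $\hat\gamma$ and $\|\hat S-BB^\top-\Sigma\|_{\max}\le C\lambda$. Since $WW^\top\preceq\hat S$, we get $\|W\|_{\max}\le C$. Best approximation gives
$$\|WW^\top-BB^\top\|_2\le2\|\hat S-BB^\top\|_2\le C(p\lambda+1)=o(p).$$
Hence $H^\top H=(B^\top B/p)^2+o(1)\succeq cI$.

(b) Put $\Pi=BH^{-1}W^\top/p$, $\tilde u_i=(I-\Pi)u_i$ and $\tilde f_i=Hf_i+W^\top u_i/p$. Then
$$m_i=d_i\gamma+BH^{-1}\tilde f_i+\tilde u_i .$$
We have $\|\Pi\|_{\max}\le C/p$, and both $\tilde u_i$ and $\tilde f_i$ have bounded sub-Gaussian norms. Let $\Sigma'=\operatorname{Cov}(\tilde u_i)$. Assumptions 1 and 3 give
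$$\|\Sigma'-\Sigma\|_{\max}\le C/p,\qquad \|E\tilde u_i\tilde f_i^\top\|_{\max}\le C/p,\qquad \operatorname{Cov}(\tilde f_i)\succeq HH^\top\succeq cI .$$

Let $\tilde U$ have rows $\tilde u_i^\top$, and let $F$ have rows $(d_i,\tilde f_i^\top)$. The columns of $F$ span the same space as the regressors in Section 2.2. Thus $X=(I-P_F)\tilde U$, where $P_F$ is the projection on that space.

Let $\mathcal E$ be the event that $F^\top F/n'\succeq cI$, $\|\tilde U^\top F/n'\|_{\max}\le C\lambda'$, every column of $\tilde U$ has norm at most $C\sqrt{n'}$, and $\|X^\top\xi/n'\|_\infty\le C\lambda'$. Bernstein's inequality and the conditional Gaussian tail bound give the stated probability. On $\mathcal E$, every column of $P_F\tilde U$ has norm at most $C\lambda'\sqrt{n'}$.

Put $V=(\tilde U^\top\tilde U/n'-\Sigma')a$. The unit spheres of all $k$-dimensional coordinate subspaces have $1/2$-nets with at most $(5p)^k$ points in total. Apply Bernstein's inequality with $t=Ck\log p\le C'n'$. Outside probability $p^{-5k}$, we obtain $\|\tilde Ua\|_2^2\le Cn'\|a\|_2^2$, and the $k$ largest entries of $V$ have Euclidean norm at most $C\lambda'\sqrt k\|a\|_2$.

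The first of these bounds proves the first claim in (B.2). The second shows that every remaining entry of $V$ is at most $C\lambda'\|a\|_2$ in absolute value, so $\delta^\top V$ obeys the second claim. It remains to bound
$$(\hat\Sigma-\Sigma)a-V=(\Sigma'-\Sigma)a-(P_F\tilde U)^\top\tilde Ua/n' .$$
Its sup-norm is at most $C(p^{-1/2}+\lambda')\|a\|_2\le C\lambda'\|a\|_2$, because $p\ge n'$. ∎
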